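# The attractive part of a short-range Gaussian field: locality in two dimensions and long-range order in three

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Gaussian model is fitted under the constraint that all partial correlations are non-negative, and the constraint is false, the estimator targets a Kullback–Leibler projection called the attractive part. We ask whether the attractive part of a short-range field on a $d$-dimensional lattice is again short-range. For $d\le 2$ it always is, without any stationarity assumption, although in the plane the range can grow exponentially. For $d\ge3$ it need not be. Whenever the lag-one correlations of a stationary field on a torus satisfy $\prod_i(1+\rho_i)>4$, the attractive part has non-vanishing correlations across the whole torus, and the constant $4$ is optimal. For a class containing the lattice Matérn fields we compute the projection in closed form. Long-range order then appears exactly when the lag-one correlation exceeds the return probability of simple random walk.

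## 1. Introduction

A Gaussian vector is called *attractive* if its precision matrix belongs to
$$\mathcal M^p=\{\Omega=\Omega^\top\succ0:\ \omega_{xy}\le0\ \text{for } x\ne y\},$$
the set of positive definite $M$-matrices [8]. Slawski and Hein [14] showed that the likelihood can be maximized over $\mathcal M^p$ without a penalty, even with fewer observations than variables. They also pointed out that the constraint will often be false. If the true covariance is $\Sigma_*=\Omega_*^{-1}$, their estimator converges to
$$\Omega_\bullet=\operatorname*{argmin}_{\Omega\in\mathcal M^p}\ -\log\det\Omega+\operatorname{tr}(\Omega\Sigma_*),\qquad \Sigma_\bullet=\Omega_\bullet^{-1}.\tag{1}$$
They computed (1) in four examples, including autoregressions of orders one and two, and examined whether the pairs with positive partial correlation are preserved. Lauritzen, Uhler and Zwiernik [10] gave a combinatorial upper bound on the graph of the solution. Soloff, Guntuboyina and Jordan [15], who call $\Omega_\bullet$ the *attractive part*, proved convergence to it in high dimensions. They also showed that sampling noise inflates the largest eigenvalue of the fitted covariance.

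We study a question that these papers do not raise: can the projection itself turn short-range dependence into long-range dependence? Spatial data are a natural test case. Nearby measurements are positively correlated, which invites the sign constraint, but smooth fields typically have negative partial correlations as well. The answer depends on the dimension $d$ of the index set. For a smooth field of range $\xi$, the largest eigenvalue of $\Sigma_*$ has order $\xi^d$. That of $\Sigma_\bullet$ has order $\xi^2$ for $d=1$, is exponential in $\xi^2$ for $d=2$, and is unbounded in the number of sites for $d\ge3$.

The closest earlier results concern stationary models with a *prescribed* finite neighbourhood. For these, the maximum entropy spectrum can acquire a singular part when $d\ge3$ [9, 13], as in the spherical model of Berlin and Kac [1]. In the plane, large neighbour correlations require nearly singular parameters [2]. These results do not settle the matter for (1), which is free to choose among all graphs, with edges of any length. We show that no choice of edges avoids the phenomenon for $d\ge3$, and that no inhomogeneity produces it for $d\le2$. The proofs use classical devices, which are credited where they occur.

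**Outline.** Section 2 formulates the problem. Section 3 treats dimensions one and two. Section 4 contains the lower bounds, the closed-form solution and a consequence for estimation. Section 5 is a summary, and the proofs are in the appendix.

**Notation.** Matrices are indexed by a set $V$ of $p$ points in $\mathbb Z^d$ or in the torus $\mathbb T_N^d=(\mathbb Z/N\mathbb Z)^d$, where $N\ge4$ is even. The graph distance is $|x-y|$, and $e_1,\dots,e_d$ are the unit lags. A matrix is *stationary* if its entries have the form $\sigma_{xy}=\sigma(x-y)$. We write $\chi(\Sigma)$ for the largest eigenvalue, and use $\ge$ for entrywise and $\succeq$ for semidefinite inequalities.

Let $P$ be the transition matrix of simple random walk and $L=I-P$. The symbol of $L$ is
$$s(\theta)=1-\frac1d\sum_{i=1}^d\cos\theta_i .$$
Integrals in $\theta$ are with respect to the uniform probability measure on $[-\pi,\pi]^d$. The return probability of the walk on $\mathbb Z^d$ is $q_d$. For $d\ge3$ we have $\int s^{-1}=1/(1-q_d)$, and $q_3=0.3405\ldots$

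## 2. Sign-constrained divergence minimization on a lattice

### 2.1. Problem formulation

Problem (1) is equivariant under rescaling of the variables [10, Lemma 2.5], so we assume that $\Sigma_*$ has unit diagonal. Call a correlation matrix $\Sigma$ *$K$-local* if
$$\Sigma\succeq I/K\qquad\text{and}\qquad|\sigma_{xy}|\le Ke^{-|x-y|/K}\quad\text{for all }x,y .$$
In that case $\chi(\Sigma)$ is bounded in terms of $K$ and $d$. We ask whether $K$-locality of $\Sigma_*$ implies $K'$-locality of $\Sigma_\bullet$ for some $K'$ independent of $V$.

### 2.2. Optimality conditions

By [14, Section 2.2], $\Omega_\bullet$ is the unique element of $\mathcal M^p$ for which $\Gamma=\Sigma_\bullet-\Sigma_*$ satisfies
$$\Gamma\ge0,\qquad\gamma_{xx}=0,\qquad\omega^\bullet_{xy}\gamma_{xy}=0\quad\text{for all }x,y.\tag{2}$$
Thus the projection can only raise correlations, and it leaves them unchanged on its own edges. By uniqueness, it preserves stationarity on the torus.

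We also need three standard inequalities. Let $\Omega\in\mathcal M^p$ have an inverse $\Sigma$ with unit diagonal, and put $w_{xy}=-\omega_{xy}$ for $x\ne y$. Then
$$\sigma_{xy}\ge0,\qquad\sigma_{yz}\ge\sigma_{yx}\sigma_{xz},\qquad w_{xy}\le\frac{\sigma_{xy}}{1-\sigma_{xy}^2}.\tag{3}$$
The first two hold because $\Omega$ and its principal submatrices have non-negative inverses. For the third, passing to the Schur complement on $\{x,y\}$ subtracts a non-negative number from $\omega_{xy}$, and the result is $-\sigma_{xy}/(1-\sigma_{xy}^2)$.

## 3. Dimensions one and two

### 3.1. A bound on the largest eigenvalue

We measure the squared range of the positive correlations by
$$J=\inf_{\tau\ge0}\Big\{2\tau+\max_x\sum_{y\ne x}(\sigma^*_{xy})_+\Big(\frac{|x-y|^2}{1-(\sigma^*_{xy})^2}-\tau\Big)_+\Big\}.\tag{4}$$
The choice $\tau=0$ shows that $J$ is bounded in terms of $K$ and $d$ if $\Sigma_*$ is $K$-local. If $\sigma^*_{xy}\le(1-|x-y|^2/\xi^2)_+$, the choice $\tau=\xi^2$ gives $J\le2\xi^2$.

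**Theorem 1.** *For every $d$, every $V$ and every positive definite correlation matrix $\Sigma_*$, the number $\lambda=1/\chi(\Sigma_\bullet)$ satisfies*
$$\int\frac{d\theta}{\lambda+Js(\theta)}\le1.\tag{5}$$
*In particular, $\chi(\Sigma_\bullet)\le1+2J$ for $d=1$, and $\chi(\Sigma_\bullet)\le2e^{\pi J}$ for $d=2$.*

The proof modulates the leading eigenvector by plane waves, in the spirit of Mermin and Wagner [12]. The unknown edges of $\Omega_\bullet$ are controlled by an eigenvector-weighted analogue of Foster's identity for electrical networks [5]. For $d\ge3$, inequality (5) still bounds $\chi(\Sigma_\bullet)$ under the weak-dependence condition $J<1/(1-q_d)$.

### 3.2. Locality of the bias

**Theorem 2.** *Let $d\le2$ and let $\Sigma_*$ be $K$-local. There is a constant $K'$, depending only on $K$, such that $\Sigma_\bullet$ is $K'$-local and, for all $x,y$,*
$$|\omega^\bullet_{xy}-\omega^*_{xy}|\le K'\max_{u\ne v}\ (\omega^*_{uv})_+\,e^{-(|u-x|+|v-y|)/K'} .\tag{6}$$

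The entries on the right of (6) are those that violate the sign constraint. Their effect on $\Omega_\bullet$ is at most proportional to their size and decays exponentially with distance. No smallness of the violation is assumed.

## 4. Smooth fields and long-range order

### 4.1. Lower bounds

For stationary $\Sigma_*$, write $\rho_i=\sigma^*(e_i)$. Let $\mathcal A=\{0,N/2\}^d\setminus\{0\}$ be the set of antipodal lags of the torus. Each has length at least $N/2$.

**Theorem 3.**

*(a) For every stationary $\Sigma_*$ on $\mathbb T_N^d$,*
$$\sum_{u\in\mathcal A}\sigma^\bullet(u)\ \ge\ \frac14\prod_{i=1}^d(1+\rho_i)-1.\tag{7}$$

*(b) Let $\Sigma_*$ be stationary and $K$-local on $\mathbb T_N^2$, with $\rho_1,\rho_2\ge1-\varepsilon$ and $0<\varepsilon\le1$. If $N$ is a power of two, sufficiently large in terms of $K$ and $\varepsilon$, then $\chi(\Sigma_\bullet)\ge2^{1/\varepsilon}/10$.*

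*(c) Let finite sets $V_j$ increase to $\mathbb Z^d$, and let $\Sigma_*^{(j)}$ be $K$-local on $V_j$. Suppose these matrices converge entrywise to a stationary matrix with $\prod_i(1+\rho_i)>4$. Then $\chi(\Sigma_\bullet^{(j)})\to\infty$.*

The right side of (7) does not depend on $N$, and it can be positive only if $d\ge3$. For $d=3$, lag-one correlations above $4^{1/3}-1\approx0.587$ suffice, whatever the rest of the covariance is. One can regard (7) as a uniform version of the transience of genuinely three-dimensional random walks [3]. Part (c) shows that the failure of locality is not an artefact of periodicity, since it covers boxes and slowly varying fields.

The constant $4$ cannot be lowered. Stack independent planar fields, each with precision matrix proportional to $mI+L$. The result is attractive, and it is local uniformly in $N$ for each $m>0$. By recurrence in the plane, its product $\prod_i(1+\rho_i)$ tends to $4$ as $m\to0$.

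**Example: a box filter.** Average white noise over $3\times3\times3$ windows on $\mathbb T_N^3$, where $N\ge8$ is not divisible by three. Variables whose positions differ by at least three in some coordinate are independent, and $\rho_i=2/3$. By (7), the seven antipodal correlations of $\Sigma_\bullet$ sum to at least $17/108$, however large $N$ is.

**Example: smooth covariance functions.** Let $g$ be a compactly supported $C^2$ correlation function on $\mathbb R^d$ with positive Fourier transform [16]. After rescaling its argument, $g(x)\le(1-\|x\|_1^2)_+$. Put $\sigma^*(u)=g(u/\xi)$. Then $J\le2\xi^2$ and $1-\rho_i=O(\xi^{-2})$. For large fixed $\xi$, and $N\to\infty$ along powers of two, we obtain:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\chi(\Sigma_*)$ | $\Theta(\xi)$ | $\Theta(\xi^2)$ | $\Theta(\xi^d)$ |
| $\chi(\Sigma_\bullet)$ | $\Theta(\xi^2)$ | $\exp\Theta(\xi^2)$ | unbounded |

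The upper bounds come from Theorem 1. The lower bound for $d=1$ follows from $\sigma^\bullet(u)\ge\rho_1^{|u|}$, and that for $d=2$ from Theorem 3(b). For $d\ge3$, combine (7) with Lemma B.1. In particular, both growth orders in Theorem 1 are attained.

### 4.2. Autoregressions in closed form

Let $h\ge0$ be a log-concave function on $(0,\infty)$ with finite positive integral. On $\mathbb T_N^d$, consider the correlation matrix
$$\Sigma_*\ \propto\ \int_0^\infty e^{-tL}h(t)\,dt.\tag{8}$$
The choice $h(t)=t^{\alpha-1}e^{-\kappa t}$, with $\alpha\ge1$ and $\kappa>0$, gives the lattice Matérn fields $\Omega_*\propto(\kappa I+L)^\alpha$ [11]. Since convolution preserves log-concavity, all products $\Omega_*\propto\prod_j(\kappa_jI+L)$ with $\kappa_j>0$ are included as well. Let $\rho_N$ be the lag-one correlation of (8). It converges to the lag-one correlation $\rho$ of the corresponding field on $\mathbb Z^d$.

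**Theorem 4.** *For every $d$, the attractive part of (8) is the nearest-neighbour field*
$$\Omega_\bullet=\frac{mI+L}{m+1-\rho_N},\tag{9}$$
*where $m>0$ is such that $(mI+L)^{-1}$ has lag-one correlation $\rho_N$. For $d\ge3$,*
$$\lim_{N\to\infty}\frac{\chi(\Sigma_\bullet)}p=\frac{(\rho-q_d)_+}{1-q_d},\tag{10}$$
*and $\chi(\Sigma_\bullet)$ remains bounded if $\rho<q_d$.*

Here $\chi(\Sigma_\bullet)/p$ is the average of all entries of $\Sigma_\bullet$. Above the threshold, the projection therefore introduces a factor common to all variables, and (10) is the share of the variance that it explains.

**Example: Whittle's autoregression.** The model $X=\vartheta PX+\text{white noise}$, with $0<\vartheta<1$, has $\Omega_*\propto(I-\vartheta P)^2$ [17]. Its positive partial correlations are exactly those between nearest neighbours. By (9), the projection preserves this set, which is the criterion of success used in [14]. Nevertheless, for $d=3$ the spurious factor explains almost all the variance as $\vartheta\to1$. Numerical summation of the random walk series places the threshold near $\vartheta=0.77$, where the true correlation length is still below one lattice spacing.

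For $d=1$, Theorem 4 gives a periodic version of the AR(2) example of [14], for coefficients $\phi_1>0>\phi_2$ with $4|\phi_2|\le\phi_1^2$. The condition $4|\phi_2|<\phi_1$ printed in the arXiv version of [14] is not sufficient. For $(\phi_1,\phi_2)=(0.1,-0.02)$, the lag-five correlation is about $5.0\cdot10^{-5}$. The matching AR(1) process has only $9.1\cdot10^{-6}$, contrary to (2).

### 4.3. Consequences for estimation

Let $\widehat\Sigma$ be the estimator of [14], obtained from (1) by replacing $\Sigma_*$ with the sample covariance of $n$ independent $N(0,\Sigma_*)$ observations.

**Proposition 1.** *Consider (8) with $d\ge3$ and $\rho>q_d$. Let $N\to\infty$ and $\log p=o(n)$. There is $k=o(p)$ such that the $k$ largest eigenvalues of $\widehat\Sigma$ sum to at least*
$$\Big(\frac{\rho-q_d}{1-q_d}-o_{\mathbf P}(1)\Big)p .$$

For $\Sigma_*$, whose eigenvalues are bounded, the corresponding sum is $o(p)$. The discrepancy persists however fast the sample size grows.

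## 5. Summary

Imposing non-negative partial correlations on a short-range field preserves short-range dependence in dimensions one and two, at a cost that can be exponential in the plane. In higher dimensions, moderately large neighbour correlations force long-range dependence into the fit, even when the graph of positive partial correlations is recovered exactly.

Two questions remain open. We do not know whether $\rho>q_d$ forces long-range order for every stationary field with the symmetries of the cube. Nor do we know whether large neighbour correlations alone, without the local stationarity in Theorem 3(c), rule out locality for $d\ge3$.

## Appendix A. Proof of Theorem 1

A finite subset of $\mathbb Z^d$ embeds isometrically in a large torus, so assume $V\subseteq\mathbb T_N^d$. We drop the subscript $\bullet$. By the Perron–Frobenius theorem there is a unit vector $\psi\ge0$ with $\Omega\psi=\lambda\psi$. Put $c_{xy}=w_{xy}\psi_x\psi_y$. Sums over $x\ne y$ run over ordered pairs.

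**Lemma A.1.** $\sum_{x\ne y}c_{xy}(1-\sigma_{xy}^2)\le2$.

*Proof.* The equations $\Omega\psi=\lambda\psi$ and $(\Omega\Sigma)_{xx}=1$ read
$$\sum_{y\ne x}w_{xy}\psi_y=(\omega_{xx}-\lambda)\psi_x,\qquad\sum_{y\ne x}w_{xy}\sigma_{xy}=\omega_{xx}-1 .$$
Multiply them by $\psi_x$ and $\psi_x^2$, respectively, subtract, and sum over $x$. After symmetrizing,
$$\sum_{x\ne y}w_{xy}\Big(\psi_x\psi_y-\sigma_{xy}\frac{\psi_x^2+\psi_y^2}2\Big)=1-\lambda.\tag{11}$$
From $\psi=\lambda\Sigma\psi$ and (3) we get $\psi_y\ge\sigma_{xy}\psi_x$ for all $x,y$. Hence $(\psi_y-\sigma_{xy}\psi_x)(\psi_x-\sigma_{xy}\psi_y)\ge0$, that is,
$$\sigma_{xy}(\psi_x^2+\psi_y^2)\le(1+\sigma_{xy}^2)\psi_x\psi_y .$$
Each summand in (11) is therefore at least $c_{xy}(1-\sigma_{xy}^2)/2$. ∎

**Proof of Theorem 1.** If $w_{xy}>0$, then $\sigma_{xy}=\sigma^*_{xy}$ by (2). The last inequality in (3) thus gives, for all $x\ne y$ and $\tau\ge0$,
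$$c_{xy}|x-y|^2\le\tau c_{xy}(1-\sigma_{xy}^2)+\psi_x\psi_y(\sigma^*_{xy})_+\Big(\frac{|x-y|^2}{1-(\sigma^*_{xy})^2}-\tau\Big)_+ .$$
Summing, and using Lemma A.1 and $2\psi_x\psi_y\le\psi_x^2+\psi_y^2$, we obtain
$$\sum_{x\ne y}c_{xy}|x-y|^2\le J.\tag{12}$$

For $\theta\in(2\pi/N)\mathbb T_N^d$, define the unit vector $\psi^\theta_x=e^{\mathrm i\theta\cdot x}\psi_x$. Then
$$\langle\psi^\theta,\Omega\psi^\theta\rangle=\lambda+\sum_{x\ne y}c_{xy}\big(1-\cos(\theta\cdot(x-y))\big).$$
Let $u$ be a shortest representative of $x-y$. The triangle inequality gives $|1-e^{\mathrm i\theta\cdot u}|\le\sum_i|u_i|\,|1-e^{\mathrm i\theta_i}|$. By Cauchy–Schwarz,
$$1-\cos(\theta\cdot u)\le|u|\sum_i|u_i|(1-\cos\theta_i).$$
By (12), there are therefore numbers $J_i\ge0$, independent of $\theta$, with $\sum_iJ_i\le J$ and
$$\langle\psi^\theta,\Sigma\psi^\theta\rangle\ge\frac1{\langle\psi^\theta,\Omega\psi^\theta\rangle}\ge\frac1{\lambda+\sum_iJ_i(1-\cos\theta_i)} .$$

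Now average over $\theta$. The left side has average $\sum_x\psi_x^2\sigma_{xx}=1$. The average of the right side is a symmetric, convex and non-increasing function of $(J_1,\dots,J_d)$, so it is at least the average of $1/(\lambda+Js(\theta))$.

The latter is the diagonal entry of $(\lambda I+JL)^{-1}$ on the torus. It equals $\sum_{z\in\mathbb Z^d}G(Nz)$, where $G\ge0$ is the kernel of the same operator on $\mathbb Z^d$. Keeping only $z=0$ proves (5).

For $d=1$ the integral in (5) is $(\lambda^2+2\lambda J)^{-1/2}$. Hence $1/\lambda\le J+\sqrt{1+J^2}\le1+2J$.

For $d=2$ and $J>0$, use $s(\theta)\le\|\theta\|_2^2/4$ on the disc of radius $\pi$ to get
$$\frac1{\pi J}\log\Big(1+\frac{\pi^2J}{4\lambda}\Big)\le1 .$$
Thus $1/\lambda\le4(e^{\pi J}-1)/(\pi^2J)\le2e^{\pi J}$. If $J=0$, then (5) gives $\lambda\ge1$. ∎

## Appendix B. Proof of Theorem 2

The two lemmas below hold in every dimension, with constants depending only on $K$ and $d$. They use the exponential conjugation of Combes and Thomas [4].

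Let $A_x=\operatorname{diag}(e^{-c|u-x|})_{u\in V}$. If $M$ is symmetric, Schur's test gives
$$\|A_x^{\pm1}MA_x^{\mp1}-M\|\le\max_u\sum_v|m_{uv}|\,(e^{c|u-v|}-1).\tag{13}$$
Balls of radius $r$ contain at most $(2r+1)^d$ points. So if the entries of $M$ obey a fixed exponential decay bound, the right side tends to zero as $c\to0$, uniformly in $V$ and $x$.

**Lemma B.1.** *If $\Sigma_*$ is $K$-local and $\chi(\Sigma_\bullet)\le K$, then for some $K'$ the matrix $\Sigma_\bullet$ is $K'$-local and $|\omega^\bullet_{xy}|\le K'e^{-|x-y|/K'}$.*

*Proof.* Since $\Sigma_*\succeq I/K$, we have $|\sigma^*_{xy}|\le1-1/K$ for $x\ne y$. By (2) and (3), $w_{xy}\le K^2e^{-|x-y|/K}$. The diagonal entries $\omega^\bullet_{xx}=1+\sum_yw_{xy}\sigma^\bullet_{xy}$ are then bounded too. This proves the claim about $\Omega_\bullet$ and bounds the smallest eigenvalue of $\Sigma_\bullet$ from below.

Choose $c$ so that (13), with $M=\Omega_\bullet$, is at most $1/(2K)$. As $\Omega_\bullet\succeq I/K$, inversion gives $\|A_x\Sigma_\bullet A_x^{-1}\|\le2K$. The $(x,y)$ entry of this matrix is $e^{c|x-y|}\sigma^\bullet_{xy}$. ∎

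For fixed $x,y$, define the inner product
$$\langle M,M'\rangle_{xy}=\sum_{u,v}e^{-2c(|u-x|+|v-y|)}m_{uv}m'_{uv},$$
and let $\|\cdot\|_{xy}$ be its norm. Note that $|m_{xy}|\le\|M\|_{xy}$.

**Lemma B.2.** *There are $c,C>0$ such that, for all $K$-local $\Sigma_1,\Sigma_2$ and all matrices $\Delta$,*
$$\langle\Delta,\Sigma_1\Delta\Sigma_2\rangle_{xy}\ge\frac{\|\Delta\|_{xy}^2}{2K^2},\qquad\|\Sigma_1\Delta\Sigma_2\|_{xy}\le C\|\Delta\|_{xy}.$$

*Proof.* Put $D=A_x\Delta A_y$, so that $\|\Delta\|_{xy}=\|D\|_F$. Then
$$A_x\Sigma_1\Delta\Sigma_2A_y=(A_x\Sigma_1A_x^{-1})\,D\,(A_y^{-1}\Sigma_2A_y).$$
For the Frobenius inner product, the map $D\mapsto\Sigma_1D\Sigma_2$ is self-adjoint and bounded, with smallest eigenvalue at least $K^{-2}$. By (13), the conjugations change it by at most $1/(2K^2)$ in operator norm if $c$ is small. ∎

**Proof of Theorem 2.** Theorem 1 bounds $\chi(\Sigma_\bullet)$ in terms of $K$, and Lemma B.1 shows that $\Sigma_\bullet$ is local.

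Let $\Delta=\Omega_\bullet-\Omega_*$, so that $\Sigma_\bullet\Delta\Sigma_*=-\Gamma$. Let $R$ have zero diagonal and off-diagonal entries $(\omega^*_{uv})_+$. By (2),
$$-\delta_{uv}\gamma_{uv}=\omega^*_{uv}\gamma_{uv}\le r_{uv}\gamma_{uv}\quad\text{for all }u,v .$$
Lemma B.2 and Cauchy–Schwarz now give
$$\|\Delta\|_{xy}^2\le C_1\langle R,\Gamma\rangle_{xy}\le C_2\|R\|_{xy}\|\Delta\|_{xy}.$$
Hence $|\delta_{xy}|\le C_2\|R\|_{xy}$. Finally,
$$\|R\|_{xy}^2\le\max_{u,v}\big\{r_{uv}^2e^{-c(|u-x|+|v-y|)}\big\}\sum_{u,v}e^{-c(|u-x|+|v-y|)},$$
and the last sum is bounded independently of $V$. This proves (6). ∎

## Appendix C. Proof of Theorem 3

Write $\sigma(u)=\sigma^\bullet(u)$ and $f(\theta)=\sum_u\sigma(u)e^{\mathrm i\theta\cdot u}$, and let $\operatorname{av}$ denote the average over the frequencies of the torus. The eigenvalues of $\Omega_\bullet$ are
$$\frac1{f(\theta)}=\frac1{f(0)}+\sum_{u\ne0}w(u)\big(1-\cos(\theta\cdot u)\big),\qquad w(u)\ge0 .$$
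For each integer $\ell\ge1$ we have $1-\cos\ell t\le\ell^2(1-\cos t)$. Therefore
$$f(\theta)\le\ell^2f(\ell\theta).\tag{14}$$

Let $\ell$ divide $N$, and let $Z_\ell$ be the difference of two independent uniform points of the block $\{0,\dots,\ell-1\}^d$. Its characteristic function $\Phi_\ell$ takes values in $[0,1]$. The variance of the mean of the field over the block is
$$v_\ell=\mathbf E\,\sigma(Z_\ell)=\operatorname{av}(f\Phi_\ell).$$
Two points of the block are congruent modulo $\ell$ only if they are equal. Hence, for any $H(\theta)=\sum_u\eta(u)e^{\mathrm i\theta\cdot u}$,
$$\operatorname{av}\big(\Phi_\ell(\theta)H(\ell\theta)\big)=\sum_u\eta(u)\,\mathbf P(Z_\ell=-\ell u)=\ell^{-d}\sum_{u:\,\ell u=0}\eta(u).\tag{15}$$

**(a)** Apply (14) and (15) with $\ell=2$ and $H=f$. This gives
$$v_2\le2^{2-d}\sum_{u:\,2u=0}\sigma(u).$$
The coordinates of $Z_2$ are independent, and each is $0$ with probability $1/2$ and $\pm1$ otherwise. By (3) and (2),
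$$v_2\ge\mathbf E\prod_i\sigma(e_i)^{|Z_{2,i}|}=\prod_i\frac{1+\sigma(e_i)}2\ge2^{-d}\prod_i(1+\rho_i).\tag{16}$$
Since $\{u:2u=0\}=\mathcal A\cup\{0\}$, the two bounds give (7).

**(b)** Suppose $2\ell$ divides $N$. Then $\Phi_{2\ell}(\theta)=\Phi_\ell(\theta)\Phi_2(\ell\theta)$. With $H=f\,(1-\Phi_2)$, inequality (14) gives
$$v_\ell-v_{2\ell}\le\ell^2\operatorname{av}\big(\Phi_\ell(\theta)H(\ell\theta)\big).$$
By (3) and (16), the coefficients of $H$ satisfy
$$\eta(u)=\sigma(u)-\mathbf E\,\sigma(u+Z_2)\le(1-v_2)\sigma(u)\le\varepsilon\sigma(u).$$
As $d=2$, (15) yields
$$v_\ell-v_{2\ell}\le\varepsilon\sum_{u:\,\ell u=0}\sigma(u).$$
For fixed $\ell$, the last sum tends to $1$ as $N\to\infty$ by Theorem 2, uniformly over $K$-local $\Sigma_*$.

Put $j=\lfloor1/(2\varepsilon)\rfloor$ and add these inequalities for $\ell=1,2,4,\dots,2^{j-1}$. Since $v_1=1$, we get $v_{2^j}\ge1/2-o(1)$. Testing $\Sigma_\bullet$ on the normalized indicator of the block gives
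$$\chi(\Sigma_\bullet)\ge4^jv_{2^j}\ge(1/8-o(1))\,2^{1/\varepsilon}.$$

**(c)** We first compare two correlation matrices $\Sigma_*,\Sigma_*'$ on the same set, assuming that both attractive parts are local. Put $\Delta=\Omega_\bullet-\Omega_\bullet'$. Then
$$\Sigma_\bullet\Delta\Sigma_\bullet'=(\Sigma_*'-\Sigma_*)+(\Gamma'-\Gamma).$$
By (2),
$$\delta_{uv}(\gamma'_{uv}-\gamma_{uv})=\omega^\bullet_{uv}\gamma'_{uv}+\omega'^{\bullet}_{uv}\gamma_{uv}\le0 .$$
Lemma B.2 therefore gives
$$|\delta_{xy}|\le C\,\|\Sigma_*'-\Sigma_*\|_{xy}.\tag{17}$$

Suppose now that $\chi(\Sigma_\bullet^{(j)})$ is bounded along a subsequence. By Lemma B.1, the entries of $\Sigma_\bullet^{(j)}$ and $\Omega_\bullet^{(j)}$ decay exponentially, uniformly along it. Pass to a further subsequence on which they converge entrywise to $\Sigma$ and $\Omega$. These limits are mutually inverse bounded positive operators on $\ell^2(\mathbb Z^d)$.

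Apply (17) to $\Sigma_*^{(j)}$ and its translate by $e_i$, each padded with an identity block to the union of their index sets. By (2), padding commutes with the projection. The difference of the two inputs is bounded and tends to zero entrywise, so the right side of (17) tends to zero by dominated convergence. Thus $\Omega$, and with it $\Sigma$, is stationary.

The limit has non-positive off-diagonal entries in $\Omega$ and unit diagonal in $\Sigma$. It also satisfies (3) and $\sigma(e_i)\ge\rho_i$. The proof of (a) therefore applies on $\mathbb Z^d$, with integrals in place of averages. There $2u=0$ only for $u=0$, so $\prod_i(1+\rho_i)\le4$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 4

Let $\pi_t(u)$ be the kernel of $e^{-tL}$ on the torus, and put $r(t)=\pi_t(e_1)/\pi_t(0)$.

**Lemma D.1.** *The function $r$ increases strictly from $0$ to $1$. For each $u\ne0$ there is a continuous convex function $\varphi_u$ on $[0,1]$, with $\varphi_u(0)=0$ and $\varphi_u(1)=1$, such that $\pi_t(u)/\pi_t(0)=\varphi_u(r(t))$.*

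*Proof.* First let $d=1$. The distance of the walk from the origin is an irreducible birth and death chain on $\{0,\dots,N/2\}$. Let $B$ be its generator and $Q_t=e^{tB}$. By the Karlin–McGregor formula [6], a minor of $Q_t$ is the probability that independent copies of the chain move from its row indices to its column indices without meeting. All minors are thus positive for $t>0$.

Put $F_x(t)=Q_t(0,x)$, which is a positive constant multiple of $\pi_t(x)$. Its derivatives are
$$F_x^{(i)}(t)=\sum_yB^i(0,y)Q_t(y,x).$$
For $i\le2$, the coefficient $B^i(0,y)$ vanishes if $y>i$ and is positive if $y=i$. Hence the Wronskians $W(F_0,F_x)$ for $x\ge1$, and $W(F_0,F_1,F_x)$ for $x\ge2$, are positive multiples of minors of $Q_t$.

In terms of $r_x=\pi_t(x)/\pi_t(0)$, their positivity says that $r_x'>0$ and $r_1'r_x''-r_1''r_x'>0$, respectively. So $r_x$ is an increasing convex function of $r_1$. For $x\ge1$, its limits at $t=0$ and $t=\infty$ are $0$ and $1$.

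For general $d$, the kernel is a product of one-dimensional kernels at time $t/d$. A product of non-negative, non-decreasing convex functions is convex. ∎

**Proof of (9).** The lag-one correlation of $(mI+L)^{-1}$ is continuous in $m$. On the finite torus it tends to $1$ as $m\to0$ and to $0$ as $m\to\infty$, so it equals $\rho_N$ for some $m>0$. Choose $a$ so that $\Sigma=a(mI+L)^{-1}$ has unit diagonal. The diagonal of $(mI+L)\Sigma=aI$ gives $a=m+1-\rho_N$.

Scale $h$ so that (8) is an equality. Then $\Sigma-\Sigma_*$ has entries
$$\gamma(u)=\int_0^\infty\pi_t(u)\big(ae^{-mt}-h(t)\big)\,dt,$$
and $\gamma(0)=\gamma(\pm e_i)=0$. By (2), it remains to show that $\gamma(u)\ge0$ for all $u$. We use the sign-change argument of Karlin and Novikoff [7].

By log-concavity, the set where $h(t)>ae^{-mt}$ is an interval. If its interior is empty, there is nothing to prove. Otherwise let $0\le t_1<t_2\le\infty$ be its endpoints. Let $b_0+b_1r$ be the affine function agreeing with $\varphi_u$ at $r(t_1)$ and $r(t_2)$. By convexity, $\varphi_u(r(t))-b_0-b_1r(t)$ is non-positive between $t_1$ and $t_2$ and non-negative elsewhere. Therefore
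$$\begin{aligned}\gamma(u)&=\gamma(u)-b_0\gamma(0)-b_1\gamma(e_1)\\&=\int_0^\infty\pi_t(0)\big(\varphi_u(r(t))-b_0-b_1r(t)\big)\big(ae^{-mt}-h(t)\big)\,dt\ \ge\ 0 .\end{aligned}$$

**Proof of (10).** Write $m_N$ for $m$. An entry of $(m_NI+L)\Sigma_\bullet=aI$ at lag one shows that $(1+m_N)\rho_N\le1$. Since $\rho_N\to\rho>0$, the sequence $m_N$ is bounded.

Separating the zero frequency in the trace of $\Sigma_\bullet$ gives
$$1=\frac{\chi(\Sigma_\bullet)}p+\frac1p\sum_{\theta\ne0}\frac{m_N+1-\rho_N}{m_N+s(\theta)},\qquad\chi(\Sigma_\bullet)=\frac{m_N+1-\rho_N}{m_N}.$$
Consider a subsequence with $m_N\to m\ge0$, and let $G_m$ be the Green function of $mI+L$ on $\mathbb Z^d$. The step functions defining the Riemann sums above are dominated by $C\|\theta\|_2^{-2}$, which is integrable for $d\ge3$. Hence
$$\frac{\chi(\Sigma_\bullet)}p\to1-(m+1-\rho)G_m(0).\tag{18}$$

*Case 1: $m=0$.* The limit in (18) equals $(\rho-q_d)/(1-q_d)$. It is non-negative, so $\rho\ge q_d$.

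*Case 2: $m>0$.* Then $\chi(\Sigma_\bullet)$ is bounded and the limit in (18) is zero. Comparing with $(m+1)G_m(0)-G_m(e_1)=1$ gives $\rho=G_m(e_1)/G_m(0)$. This ratio is the probability that a walk started at $e_1$ and killed at rate $m$ reaches the origin. Hence $\rho\le q_d$.

In both cases the limit is the one stated in (10). If $\rho<q_d$, Case 1 cannot occur, so $\chi(\Sigma_\bullet)$ is bounded. ∎

## Appendix E. Proof of Proposition 1

We use [15, Theorem 7]. Let $\bar\sigma$ be the largest off-diagonal entry of $\Sigma_\bullet$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Omega_\bullet\widehat\Sigma$. That theorem provides universal constants $c_1,c_2,c_3$ such that, if $n\ge c_1(1-\bar\sigma)^{-2}\log p$, then with probability at least $1-c_3p^{-2}$,
$$\frac1p\sum_i\frac{(\mu_i-1)^2}{2\mu_i}\le\frac{c_2}{1-\bar\sigma}\sqrt{\frac{\log p}n}=:\delta^3 .$$
Lemma D.1 gives $\varphi_u(r)\le r$ for $u\ne0$. Hence $\bar\sigma=\rho_N\to\rho<1$, and $\delta\to0$.

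On the above event, and once $\delta\le1$, at most $4\delta p$ of the $\mu_i$ exceed $1+\delta$. Put $k=\lfloor4\delta p\rfloor+1$. Then $\widehat\Sigma\preceq(1+\delta)\Sigma_\bullet+M$ for some $M\succeq0$ of rank at most $k-1$. By Weyl's inequalities, the eigenvalues of $\widehat\Sigma$ after the first $k$ sum to at most $(1+\delta)(p-\chi(\Sigma_\bullet))$.

Finally, $\widehat\Sigma$ has the same diagonal as the sample covariance, so $\operatorname{tr}\widehat\Sigma=p(1+o_{\mathbf P}(1))$. Subtracting and applying (10) completes the proof. ∎
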